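# Counterexamples against the Lesche stability of subadditive entropy functionals, and where they stop

Claude

*Autonomous unpublished manuscript*

**Abstract:** A concave entropy $\sum_i g(p_i)$ need not be Lesche stable. We determine how much further structure such a counterexample can carry, among continuous, symmetric and expansible entropies of arbitrary form. Let the maximal entropy on $N$ states be asymptotic to $\sigma(\log N)$, with $\sigma$ concave and unbounded. A concave and subadditive counterexample exists if and only if $\sigma(t)/t\to0$. A strongly subadditive one exists if and only if $\liminf_{t\to\infty}\sigma(2t)/\sigma(t)=1$. The second result comes from two bounds that do not involve $N$. Let $H$ be the Shannon entropy and let $s(m)$ be the value of a strongly subadditive entropy on $m$ fair bits. That entropy is at least $\sum_i p_i\,s(\log(1/p_i))$ minus a constant and, for $H\ge2$, at most $(1+O(\log H/H))\,s(H)$. Both bounds are attained up to these error terms.

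Lesche's criterion [1] requires a small change of the probability distribution to produce a change of entropy that is small relative to the maximal entropy, uniformly in the number of states. The Shannon and Tsallis entropies satisfy it and the Rényi entropy does not [1][2]. Curado and Nobre [3] argued that it holds for every trace form $\sum_i g(p_i)$ with $g$ concave and analytic. El Kaabouchi, Wang, Ou, Chen, Su and Le Méhauté [4] refuted this with $g(x)=\sin(\pi/(1-\ln x))$, which is concave on $[0,1]$ and analytic on $]0,1]$. They concluded that formal hypotheses of this kind do not decide stability.

The sharp results obtained since then assume a particular form. Hanel and Thurner [5] treat trace forms through the limit of $g(zx)/g(x)$ at $x=0$, and Hanson and Datta [6] give tight continuity bounds for concave increasing functions of concave trace forms. For a general functional, the known criteria reduce continuity to a bound on derivatives [6] or to robustness under admixture [7]. Here we impose the basic inequalities of information theory instead: subadditivity and strong subadditivity. The example of [4] has neither, since its maximum is of order $N/\ln N$ and a subadditive entropy has a maximum $O(\log N)$. Together with additivity, subadditivity singles out the Shannon entropy among continuous entropies [8]. Without additivity, even the strongly subadditive class is large. It contains the Tsallis entropies of order greater than 1 [9] and is closed under sums and under concave increasing transformations. We know of no earlier stability theorem for the whole of either class.

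We write $\log$ for the logarithm to base 2, $\Delta_N$ for the simplex of distributions on $N$ states, $u_N$ for the uniform distribution, $e_N=(1,0,\dots,0)$, and $H$ for the Shannon entropy. An *entropy* is a nonnegative function $S$ on $\bigcup_N\Delta_N$ that is continuous on each $\Delta_N$, is unchanged by permuting the $p_i$ or appending a zero, and satisfies $S(1)=0<S(\frac12,\frac12)$. Its maximum on $\Delta_N$ is $S_{N,\max}$. For a random variable $X$ with finitely many values, $S(X)$ is the entropy of its law. We call $S$ *subadditive* if $S(X,Y)\le S(X)+S(Y)$, and *strongly subadditive* if

$$S(X,Y,Z)+S(Z)\le S(X,Z)+S(Y,Z),\tag{1}$$

in both cases for every joint law. A *growth function* is a continuous, concave, unbounded function $\sigma:[0,+\infty[\to[0,+\infty[$ with $\sigma(0)=0$. It is necessarily increasing. We say that $S$ *has growth* $\sigma$ if $S_{N,\max}\sim\sigma(\log N)$.

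In this letter we prove the following for every growth function $\sigma$.

i) An unstable, concave, subadditive entropy of growth $\sigma$ exists if and only if $\sigma(t)/t\to0$ (Proposition 9).

ii) An unstable, strongly subadditive entropy of growth $\sigma$ exists if and only if $\liminf_{t\to\infty}\sigma(2t)/\sigma(t)=1$ (Proposition 8).

In both cases the counterexample can be chosen concave and as unstable as the criterion allows. The main step is Proposition 4, which confines every strongly subadditive entropy between a trace form and a function of $H$.

Several tools are borrowed. The sampling inequality in Lemma 2 and the lower bound in Lemma 3 adapt standard arguments on submodular functions [10]. The binary refinement in Proposition 4 is that of Knuth and Yao [11]. The Bernstein polynomials in Lemma 5 are familiar from entropy estimation [12], and Lemma 6 is the coupling proof of Fannes-type bounds [13]. The constraint $r\le\lambda p$ in Proposition 9 is modelled on coherent risk measures [14].

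**Lemma 1.** Call $S$ *monotone* if $S(f(X))\le S(X)$ for all $f$ and $X$. The *profile* of $S$ is the function $s$ with $s(m)=S(u_{2^m})$ for integers $m\ge0$, affine between consecutive integers.

i) A strongly subadditive entropy is subadditive and monotone, and its profile is nondecreasing and concave.

ii) A concave entropy is monotone.

*Proof*

i) Taking $Z$ constant in (1) gives subadditivity. Taking $Y=X$ and $Z=f(X)$ gives monotonicity, so $s$ is nondecreasing. If $Z$ consists of $m$ independent fair bits and $X,Y$ are two more, (1) reads $s(m+2)+s(m)\le2s(m+1)$.

ii) The distribution $(a,b,\dots)$ is a convex combination of $(a+b,0,\dots)$ and $(0,a+b,\dots)$. Merging two states therefore cannot increase $S$. ∎

If $f$ is such a profile or a growth function, concavity gives $f(at)\le af(t)$ for $a\ge1$ and $f(t+t')\le f(t)+f(t')$. In particular $f(t+O(1))\sim f(t)$ as $t\to\infty$. We use these facts freely.

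A *dyadic interval of depth* $d$ is an interval $[i2^{-d},(i+1)2^{-d}[$. A *dyadic partition* $P$ is a finite partition of $[0,1[$ into dyadic intervals, called cells. We regard it as a random variable for the Lebesgue measure. Let $\ell_P(x)$ be the depth of the cell containing $x$. Then $H(P)=\int_0^1\ell_P$, and $P'$ refines $P$ if and only if $\ell_{P'}\ge\ell_P$.

**Lemma 2.** Let $S$ be a strongly subadditive entropy and $P$ a dyadic partition. Let $I$ be a dyadic interval of depth $j$ that is a union of cells of $P$, and let $d\ge j$ and $\kappa\ge1$ be integers.

Suppose that $\ell_P$ is constant on each dyadic subinterval of $I$ of depth $d$, and let $a$ be the mean of $\ell_P$ on $I$. Let $P'$ coincide with $P$ outside $I$ and have constant depth $d+2\kappa+\lceil a\rceil$ on $I$. Then

$$S(P')\ge(1-2^{-\kappa-1})\,S(P),\qquad H(P')\le H(P)+2^{-j}(d+2\kappa+1).$$

*Proof*

The second inequality follows from $H(P)=\int\ell_P$. We prove the first.

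a) Put $D=d+2\kappa$ and let $J_1,\dots,J_k$ be the dyadic subintervals of $I$ of depth $D$. For $n\in\mathbf N^k$, let $P(n)$ coincide with $P$ outside $I$ and have depth $D+n_v$ on $J_v$. Put $F(n)=S(P(n))$.

The function $F$ is nondecreasing by Lemma 1, and symmetric because the $J_v$ have equal lengths. Write $\vee$ and $\wedge$ for the coordinatewise maximum and minimum. Applying (1) with $X=P(n)$, $Y=P(n')$ and $Z=P(n\wedge n')$ shows that $F$ is submodular:

$$F(n\vee n')+F(n\wedge n')\le F(n)+F(n').$$

It is also concave in each coordinate. To see this, take $Z=P(n)$. Let $X$ and $Y$ be the binary digits of $x$ of ranks $D+n_v+1$ and $D+n_v+2$ when $x\in J_v$, and $0$ otherwise. Both $(X,Z)$ and $(Y,Z)$ have entropy equal to $F$ with $n_v$ raised by 1, and $(X,Y,Z)$ has entropy equal to $F$ with $n_v$ raised by 2. So (1) is the required concavity.

b) From now on $n_v$ is the value of $\ell_P$ on $J_v$. The $n_v$ have mean $a$, and $P(n)$ refines $P$, so $F(n)\ge S(P)$.

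Draw $\nu_1,\dots,\nu_k$ independently and uniformly from the list $n_1,\dots,n_k$. Jensen's inequality and monotonicity, applied to one coordinate at a time, give

$$\mathbb E\,F(\nu)\le F(\lceil a\rceil,\dots,\lceil a\rceil)=S(P').$$

c) For each value $b$ in the list, let $C_b=\{v:n_v=b\}$ and $k_b=|C_b|$. The hypothesis on $\ell_P$ gives $k_b\ge4^\kappa$. The number $Z_b$ of coordinates of $\nu$ equal to $b$ is binomial, with mean $k_b$ and variance at most $k_b$.

Given $\nu$, choose a uniformly random subset $R_b\subset C_b$ of size $\min(Z_b,k_b)$, and put $R=\bigcup_bR_b$. For $v\in C_b$,

$$\Pr(v\in R)=1-\frac{\mathbb E|Z_b-k_b|}{2k_b}\ge1-\frac1{2\sqrt{k_b}}\ge1-2^{-\kappa-1}.$$

For a set $A$ of indices, let $G(A)$ be the value of $F$ at the vector equal to $n$ on $A$ and to $0$ elsewhere. Some permutation of $\nu$ is coordinatewise at least the vector associated with $R$. Hence $F(\nu)\ge G(R)$.

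d) Put $\gamma_v=G(\{1,\dots,v\})-G(\{1,\dots,v-1\})\ge0$. Adding the elements of $R$ in increasing order and using submodularity, we obtain

$$G(R)\ge G(\emptyset)+\sum_{v\in R}\gamma_v .$$

Now $G(\emptyset)\ge0$ and $G(\emptyset)+\sum_{v=1}^k\gamma_v=F(n)$. Taking expectations and using c) gives $\mathbb E\,F(\nu)\ge(1-2^{-\kappa-1})F(n)$. Together with b), this proves the lemma. ∎

**Lemma 3.** Let $S$ be a strongly subadditive entropy with profile $s$. Let $q\ge1$ be an integer and $\theta=1-2^{-q}$. Every dyadic partition $P$ satisfies

$$\int_0^1s(\ell_P(x))\,dx\ \le\ S(P)\ \le\ \frac1\theta\,s\!\left(\frac{H(P)}\theta+7q+12\right).$$

*Proof*

a) We start with the lower bound. Let $U_t$ be the dyadic partition of constant depth $t$, and $P^{(t)}$ the one of depth $\min(\ell_P,t)$. The set $\{\ell_P>t\}$ is a union of some number $c_t$ of cells of $U_t$. Halving these cells turns $P^{(t)}$ into $P^{(t+1)}$.

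Let $\varphi(c)$ be the entropy of $U_t$ after $c$ of its cells have been halved. It does not depend on which cells are chosen. Applying (1) to the halving of two distinct cells shows that $\varphi$ is concave. Also $\varphi(0)=s(t)$ and $\varphi(2^t)=s(t+1)$. Now (1), with $X=P^{(t+1)}$, $Y=U_t$ and $Z=P^{(t)}$, gives

$$S(P^{(t+1)})-S(P^{(t)})\ge\varphi(c_t)-\varphi(0)\ge2^{-t}c_t\,\big(s(t+1)-s(t)\big).$$

Since $2^{-t}c_t$ is the measure of $\{\ell_P>t\}$, summing over $t\ge0$ gives the lower bound.

b) For the upper bound, rearrange the cells from right to left in order of decreasing length. They remain dyadic, $S(P)$ and $H(P)$ are unchanged, and $\ell_P$ becomes nonincreasing. Put $M=\ell_P(0)$ and $I_j=[0,2^{-j}[$, so that $I_M$ is a cell of $P$.

Let $Q$ be the partition formed by $I_M$ and, for each $0\le j<M$, by the $2^q$ dyadic intervals of depth $j+1+q$ in $I_j\setminus I_{j+1}$. Then

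$$H(Q)\le q+\sum_{j\ge0}(j+1)2^{-j-1}=q+2 .$$

Cut each cell of $Q$, with left endpoint $c$, into dyadic intervals of depth $\max(\ell_Q(c),\ell_P(c))$. The resulting partition $P_M$ refines $P$ and $Q$, and its depth is constant on each cell of $Q$.

Let $x$ lie in the cell of $Q$ with left endpoint $c$. If this cell is not $I_M$, then $x-c\le2^{-q}x$, so $\ell_P(c)\le\ell_P(\theta x)$. On $I_M$ both sides of the last inequality equal $M$. Integrating in $x$,

$$H(P_M)\le q+2+\frac{H(P)}\theta,\qquad S(P_M)\ge S(P).$$

c) For $j=M-1,\dots,0$ in turn, obtain $P_j$ from $P_{j+1}$ by Lemma 2 with

$$I=I_j,\qquad d=j+1+q,\qquad\kappa=q+j .$$

The lemma applies because $P_{j+1}$ has constant depth on $I_{j+1}$ and coincides with $P_M$ elsewhere.

The last partition $P_0$ has constant depth, so $S(P_0)=s(H(P_0))$. Moreover,

$$H(P_0)\le H(P_M)+\sum_{j\ge0}2^{-j}(3j+3q+2)\le\frac{H(P)}\theta+7q+12,$$

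$$S(P_0)\ge S(P_M)\prod_{j\ge0}(1-2^{-q-j-1})\ge\theta\,S(P).$$

The upper bound follows. ∎

**Proposition 4.** Let $S$ be a strongly subadditive entropy with profile $s$. Every distribution $p$, on any finite number of states, satisfies

$$S(p)\ \ge\ \sum_ip_i\,s\!\left(\log\frac1{p_i}\right)-62\,s(1),\tag{2}$$

$$S(p)\ \le\ \left(1+\frac{70\log t}t\right)s(t)\qquad\text{for all }t\ge\max(2,H(p)).\tag{3}$$

Terms with $p_i=0$ are read as $0$. In particular $S_{N,\max}\sim s(\log N)$.

*Proof*

a) Suppose first that the $p_i$ are positive dyadic rationals. Write each $p_i$ as a finite sum of distinct powers of $\frac12$, the largest being $2^{-t_i}$. Define $(X,W)$ by

$$\Pr(X=i,\,W=w)=2^{-t_i-w}$$

when this power occurs in the sum for $p_i$, and $0$ otherwise. Then $X$ has law $p$. The pair $(X,W)$ has the law of a dyadic partition $P$, in which the cell $(i,w)$ has depth $t_i+w\ge\log(1/p_i)$.

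We have $\Pr(W=w)\le2^{-w}$, so $\mathbb EW\le2$. Gibbs' inequality for the weights $2^{-w-1}$ gives $H(W)\le\mathbb E(W+1)\le3$. Hence $H(P)\le H(p)+3$. By monotonicity and Lemma 3, for every $q\ge1$,

$$S(p)\le S(P)\le\frac1\theta\,s\!\left(\frac{H(p)}\theta+7q+18\right).\tag{4}$$

By continuity, the outer inequality in (4) holds for all $p$.

b) Let $t\ge\max(2,H(p))$ and take $q=\lceil\log t\rceil$. Then $1/\theta\le1+2/t$, and the argument of $s$ in (4) is at most $t+27+7\log t$. Thus

$$S(p)\le\left(1+\frac2t\right)\left(1+\frac{27+7\log t}t\right)s(t)\le\left(1+\frac{56+14\log t}t\right)s(t).$$

This implies (3), since $\log t\ge1$.

c) Applying (4) to $W$ with $q=1$ gives $S(W)\le2s(31)\le62\,s(1)$. Subadditivity and Lemma 3 then give

$$S(p)\ge S(P)-S(W)\ge\sum_ip_i\,s\!\left(\log\frac1{p_i}\right)-62\,s(1).$$

Both sides are continuous in $p$, so (2) holds for all $p$.

d) Finally, $S_{N,\max}\ge s(\lfloor\log N\rfloor)$, and (3) with $t=\log N$ gives the matching upper bound. ∎

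**Lemma 5.** Let $\sigma$ be a growth function. There are concave, strongly subadditive entropies $S^+$ and $S^-$ of growth $\sigma$, the second of trace form, such that for all $p$

$$S^+(p)=\sigma(H(p)),\qquad 0\le\sum_ip_i\,\sigma\!\left(\log\frac1{p_i}\right)-S^-(p)\le2\sigma(1).$$

*Proof*

a) The function $\sigma(H)$ is concave, with maximum $\sigma(\log N)$ on $\Delta_N$. Put $z=H(Z)$, $a=H(X|Z)$ and $b=H(Y|Z)$. Then $H(X,Y,Z)\le z+a+b$, and by concavity

$$\sigma(z+a+b)+\sigma(z)\le\sigma(z+a)+\sigma(z+b).$$

This gives (1) for $S^+$.

b) For $K\ge2$, let $B_K(p)$ be the expected Shannon entropy of the empirical law of $K$ independent draws from $p$. Apply (1) for $H$ to the empirical law of $K$ copies of $(X,Y,Z)$ and take expectations. This shows that $B_K$ is strongly subadditive.

It has the trace form $\sum_ig_K(p_i)$, where $g_K$ is the Bernstein polynomial of degree $K$ of $-x\log x$. So $g_K$ is concave and $g_K(x)\le-x\log x$. If $T$ is binomial with parameters $K-1$ and $x$, then

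$$g_K(x)=x\,\mathbb E\log\frac K{1+T}.$$

This is at most $x\log K$. By Jensen's inequality it is at least $-x\log(x+1/K)$. Consequently

$$0\le x\min\!\left(\log\frac1x,\ \log K\right)-g_K(x)\le x.\tag{5}$$

c) Let $\tilde\sigma$ interpolate $\sigma$ affinely between the integers, so that $0\le\sigma-\tilde\sigma\le\sigma(1)$. We have

$$\tilde\sigma(t)=ct+\sum_{L\ge1}w_L\min(t,L),$$

where $c=\lim\sigma(t)/t$ and $w_L=2\sigma(L)-\sigma(L-1)-\sigma(L+1)\ge0$. These weights satisfy $c+\sum_Lw_L=\sigma(1)$. Define

$$S^-=cH+\sum_{L\ge1}w_LB_{2^L}.$$

The series converges uniformly on each $\Delta_N$, and (5) gives the stated estimate. Since $S^-$ is concave and symmetric, its maximum is $S^-(u_N)=\sigma(\log N)+O(1)$. ∎

The profiles of $S^+$ and $S^-$ differ from $\sigma$ by a bounded amount, and that of $S^+$ lies below $\sigma$. Thus, for every growth, $S^-$ attains (2) up to an additive constant. Likewise $S^+$ attains (3) at $t=H(p)\ge2$, up to the factor $1+70(\log t)/t$.

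**Lemma 6.** Let $S$ be a subadditive and monotone entropy. Let $p,p'\in\Delta_N$ with $\|p-p'\|_1\le2\delta$. There is a random variable $Y$ with values in $\{0,1,\dots,N\}$ such that

$$\Pr(Y\ne0)\le\delta,\qquad|S(p)-S(p')|\le S(Y).$$

*Proof*

We may assume $S(p')\ge S(p)$. Take $X,X'$ with laws $p,p'$ and $\Pr(X\ne X')\le\delta$. Put $Y=0$ if $X=X'$, and $Y=X'$ otherwise. Since $X'$ is a function of $(X,Y)$, we have $S(X')\le S(X)+S(Y)$. ∎

**Definition 7.**

For $N\ge2$ and $\delta\in\,]0,1[$, put

$$\omega_N(\delta)=\sup\left\{\frac{|S(p)-S(p')|}{S_{N,\max}}:\ p,p'\in\Delta_N,\ \|p-p'\|_1\le2\delta\right\},\qquad\omega(\delta)=\limsup_{N\to\infty}\omega_N(\delta).$$

The entropy $S$ is *Lesche stable* if $\sup_N\omega_N(\delta)\to0$ as $\delta\to0$. Because $S$ is uniformly continuous on each $\Delta_N$, this is equivalent to $\omega(\delta)\to0$. We always have $\omega\le1$, and we call $S$ *maximally unstable* if $\omega(\delta)=1$ for every $\delta$.

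We write $p_{N,\delta}=(1-\delta)e_N+\delta u_N$. This distribution is within distance $2\delta$ of $e_N$, where every entropy vanishes.

**Proposition 8.**

Let $\sigma$ be a growth function and $\beta(\delta)=\limsup_{t\to\infty}\sigma(\delta t)/\sigma(t)$.

i) Every strongly subadditive entropy of growth $\sigma$ satisfies

$$\delta\le\omega(\delta)\le\beta(\delta)\qquad\text{for all }\delta\in\,]0,1[.$$

Equality holds for all $\delta$ on the left for $S^-$, and on the right for $S^+$.

ii) If $\liminf_{t\to\infty}\sigma(2t)/\sigma(t)>1$, all these entropies are Lesche stable. More precisely, $\omega(\delta)\le C\delta^\gamma$, with $C,\gamma>0$ depending only on $\sigma$. Otherwise $S^+$ is maximally unstable.

iii) Every strongly subadditive entropy with $\liminf_{N\to\infty}S_{N^2,\max}/S_{N,\max}>1$ is Lesche stable.

*Proof*

i) By Proposition 4, $s(\log N)\sim\sigma(\log N)$, hence $s(t)\sim\sigma(t)$. The variable $Y$ of Lemma 6 satisfies $H(Y)\le1+\delta\log N$. Applying (3) with $t=1+\delta\log N$ gives

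$$\omega_N(\delta)\le(1+o(1))\,\frac{\sigma(\delta\log N)}{\sigma(\log N)},$$

so $\omega(\delta)\le\beta(\delta)$.

The distribution $p_{N,\delta}$ has $N-1$ entries equal to $\delta/N$. By (2),

$$S(p_{N,\delta})\ge\delta\left(1-\frac1N\right)s(\log N)-62\,s(1).$$

Since $s$ is unbounded, $\omega(\delta)\ge\delta$.

By concavity of $H$, we have $S^+(p_{N,\delta})\ge\sigma(\delta\log N)$. Hence $\omega(\delta)=\beta(\delta)$ for $S^+$.

For $S^-$, put $\varepsilon=\Pr(Y\ne0)\le\delta$. Lemma 5, Jensen's inequality and the subadditivity of $\sigma$ give

$$S^-(Y)\le(1-\varepsilon)\,\sigma\!\left(\log\frac1{1-\varepsilon}\right)+\varepsilon\,\sigma\!\left(\log\frac N\varepsilon\right)\le\sigma(1)+\delta\,\sigma(\log N).$$

Hence $\omega(\delta)=\delta$ for $S^-$.

ii) The function $\beta$ is nondecreasing and satisfies $\beta(\delta\delta')\le\beta(\delta)\beta(\delta')$. Therefore

$$\beta(\delta)\le\beta(1/2)^{\lfloor\log(1/\delta)\rfloor}.$$

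The hypothesis on $\sigma$ says that $\beta(1/2)<1$, and the first assertion follows.

If $\beta(1/2)=1$, choose $t_k\to\infty$ with $\sigma(t_k/2)/\sigma(t_k)\to1$. By concavity,

$$\sigma(t_k/\delta)-\sigma(t_k)\le2\left(\frac1\delta-1\right)\big(\sigma(t_k)-\sigma(t_k/2)\big)=o(\sigma(t_k)).$$

So $\beta(\delta)=1$ for every $\delta$, and $S^+$ is maximally unstable by i).

iii) Since $S_{N,\max}\sim s(\log N)$, the hypothesis gives $\liminf s(2t)/s(t)>1$. In particular $s$ is unbounded. It is therefore a growth function, and ii) applies with $\sigma=s$. ∎

**Proposition 9.**

i) Let $\sigma$ be a growth function with $\sigma(t)/t\to0$, and let $(\delta_N)$ be any sequence in $]0,1[$. There is a concave, subadditive entropy such that

$$S_{N,\max}=\sigma(\log N)\ \text{ for all }N,\qquad\lim_{N\to\infty}\frac{S(p_{N,\delta_N})}{S_{N,\max}}=1 .$$

If $\delta_N\to0$, this entropy is maximally unstable.

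ii) A concave, subadditive entropy with $\liminf_{N\to\infty}S_{N,\max}/\log N>0$ is Lesche stable.

iii) A subadditive entropy $\sum_ig(p_i)$, with $g$ continuous and concave on $[0,1]$ and $g(0)=g(1)=0$, is Lesche stable.

*Proof*

i) For $\lambda\ge1$ and $p\in\Delta_N$, define

$$\rho_\lambda(p)=\max\{H(r):\ r\in\Delta_N,\ r_i\le\lambda p_i\text{ for all }i\}.$$

This function is symmetric, unchanged by appending a zero, and nondecreasing in $\lambda$. It satisfies $H\le\rho_\lambda\le\log N$.

It is concave, because the constraint is linear in $(r,p)$ and $H$ is concave. It is subadditive, because the marginals of a distribution admissible for $(X,Y)$ are admissible for $X$ and for $Y$.

It is upper semicontinuous by compactness. If $p^{(k)}\to p$, we can write $p^{(k)}=(1-\varepsilon_k)p+\varepsilon_kr^{(k)}$ with $r^{(k)}\in\Delta_N$ and $\varepsilon_k\to0$. Then $\rho_\lambda(p^{(k)})\ge(1-\varepsilon_k)\rho_\lambda(p)$, so $\rho_\lambda$ is continuous.

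Since $\sigma(t)/t\to0$, the positive measure $\mu=-\sigma''$ on $]0,+\infty[$ satisfies

$$\sigma(t)=\int\min(t,L)\,d\mu(L).$$

Define $L_N$ by $\sigma(L_N)=\sqrt{\sigma(\log N)}$. Then $L_N\to\infty$, so

$$\lambda(L)=\max\big(\{1\}\cup\{1/\delta_N:L_N\le L\}\big)$$

is finite and nondecreasing in $L$. We put

$$S(p)=\int\min\big(\rho_{\lambda(L)}(p),\,L\big)\,d\mu(L).$$

Truncation at $L$ preserves concavity and subadditivity, and dominated convergence gives continuity. From $H\le\rho_\lambda\le\log N$ we get $\sigma(H)\le S\le\sigma(\log N)$ on $\Delta_N$. Thus $S$ is a concave, subadditive entropy with $S_{N,\max}=\sigma(\log N)$.

For $L\ge L_N$ we have $u_N\le\lambda(L)\,p_{N,\delta_N}$, so $\rho_{\lambda(L)}(p_{N,\delta_N})=\log N$. Consequently

$$S(p_{N,\delta_N})\ge\sigma(\log N)-\int_{]0,L_N[}L\,d\mu(L)\ge\sigma(\log N)-\sqrt{\sigma(\log N)} .$$

This proves i).

ii) Write the variable $Y$ of Lemma 6 in binary. It has $\lceil\log(N+1)\rceil$ digits, each nonzero with probability at most $\delta$. By subadditivity,

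$$\omega_N(\delta)\le\frac{\lceil\log(N+1)\rceil}{S_{N,\max}}\ \max_{0\le x\le\delta}S(x,1-x).$$

The first factor is bounded in $N$, and the second tends to $0$ with $\delta$.

iii) Take $\delta=1/k$ in Lemma 6 and put $\varepsilon=\Pr(Y\ne0)$. By concavity, $S(Y)\le g(1-\varepsilon)+Ng(\varepsilon/N)$. Since $g$ is nondecreasing near $0$, for large $N$ we have

$$Ng\!\left(\frac\varepsilon N\right)\le Ng\!\left(\frac1{kN}\right)=\frac{S(u_{kN})}k\le\frac{S(u_N)+S(u_k)}k .$$

Binary coding gives $S(u_k)\le\lceil\log k\rceil S_{2,\max}$, and $S_{2,\max}\le S_{N,\max}$. Therefore

$$\omega(1/k)\le\frac{1+\lceil\log k\rceil}k+\frac1{S_{2,\max}}\max_{[1-1/k,\,1]}g,$$

which tends to $0$ as $k\to\infty$. ∎

In summary, the instability found in [4] survives the basic information inequalities within a range that the growth of the maximal entropy determines exactly.

- Concavity alone excludes no growth. The entropy $\sigma(2\log\sum_i\sqrt{p_i})$ is at least $\sigma(\log(\delta N))$ at $p_{N,\delta}$ for $N\ge1/\delta$, as in Lesche's argument for the Rényi entropy [1].
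- Adding subadditivity excludes exactly the growths asymptotically proportional to $\log N$. It also forces a counterexample to leave the concave trace forms.
- Strong subadditivity excludes exactly the growths for which squaring the number of states eventually multiplies the maximum by at least a fixed factor greater than 1.

The growths $(\log N)^\gamma$ with $0<\gamma<1$ thus separate the last two hypotheses. At the slow end, $\log(1+H)$ is concave, strongly subadditive, analytic in the interior of each simplex, and maximally unstable. We have not optimized the constants in (2) and (3), and we do not know whether the logarithm in the error term of (3) is necessary.

Proposition 4 also gives a characterization to set beside that of [8]: *a strongly subadditive entropy with $S(u_{2^m})=m$ for all $m$ is the Shannon entropy.* In this case (2) reads $S\ge H-62$. Applying it to $n$ independent copies, using subadditivity and letting $n\to\infty$, we get $S\ge H$.

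For the converse inequality, let $X$ be a function of a variable $U$ uniform on $2^m$ points. Let $U_1,\dots,U_n$ be copies of $U$ that are conditionally independent given $X$. The inequality $S\ge H$ and repeated use of (1) give

$$H(X)+n\big(m-H(X)\big)\le S(X,U_1,\dots,U_n)\le S(X)+n\big(m-S(X)\big).$$

Letting $n\to\infty$ gives $S(X)\le H(X)$. The laws of such variables $X$ are dense, so $S=H$. Ordinary subadditivity is not enough here: for $\lambda>1$, the entropy $\rho_\lambda$ is concave, subadditive and equal to $\log N$ at every $u_N$, but differs from $H$.
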